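# Attain the optimal error order of cluster-aware sketch quantization with hash-aware labels

Claude

*Autonomous unpublished manuscript*

**Abstract** Cluster-aware sketch quantization (CASQ) compresses an $N$-dimensional gradient into one of $K$ labels per coordinate and $m$ real-valued hash buckets. Its labels come from K-means and ignore the hash values. We determine how small the error of this message can be, over all encoders and all hash functions fixed before the gradient is seen. Let the load be $N/m=j+\theta$, with an integer $j\ge2$ and $0\le\theta<1$. Suppose that the coordinates are i.i.d. with a bounded density and a finite moment of order above two, and that $m$ exceeds a suitable power of $K$. Then the optimal mean squared error has order
$$K^{-2j/(j-1)}+\theta\,(\theta/K)^{2(j+1)/j},$$
with constants depending only on the distribution, whereas CASQ has error $\Omega(K^{-2})$. The optimal exponent is thus a staircase function of the load, and a greedy encoder attains it with the original decoder. For each fixed load of at least two, large $K$ and $m\ge K^5$, we also find the optimal order of the worst-case expected relative error. It carries an extra logarithmic factor exactly at integer loads.

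**Keywords** gradient compression, sketch, quantization, hashing, lower bound

## 1 Introduction

Gradient quantization lowers the communication cost of distributed training by sending a short label for each coordinate [1, 2]. In CASQ, proposed by Ge et al. [3], the label selects an array of hash buckets. The receiver hashes the coordinate's index into that array and returns the average stored there. Ge et al. bound the expected squared error by $(1-\delta)\|g\|_2^2$ for an unspecified $\delta$. They choose labels by K-means because this minimizes $\|g-\mathbb E\hat g\|_2^2$, where $\hat g$ is the decoded gradient.

However, that objective averages over the hash values, which the sender knows. The sender can use the labels to decide which coordinates collide. A bound for one clustering rule therefore does not tell us what the message itself can achieve.

We answer this question up to constant factors. With two coordinates per bucket and i.i.d. gradients as in the abstract, the error falls from order $K^{-2}$ to $K^{-4}$. At every fixed load in $(2,3]$ the best order is $K^{-3}$, at every fixed load in $(3,4]$ it is $K^{-8/3}$, and so on. Counting dimensions suggests an exponent that varies continuously with the load, but that prediction is correct only at integers.

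Our contributions, all for loads of at least two, are the following.

- We construct hash-aware sketch quantization (HASQ), which uses fully random hash functions and keeps the decoder of CASQ. We bound its error on every gradient in terms of the $\ell_p$ norm, for any $p>2$ (Theorem 1).
- For independent coordinates with bounded densities, we prove a lower bound for all encoders and all hash functions fixed in advance (Theorem 2). For large $m$ the two bounds match, uniformly in $K$ and the load.
- For each fixed load, large $K$ and $m\ge K^5$, we determine the smallest order of $1-\delta$ (Theorem 3). Through $(1-\delta)/\delta^2$, this controls the compression term in the convergence bound of [3].

The gain is large only when the number of label bits is large compared with the load. At the load of 200 and the two or three bits used in [3], we show that no redesign halves the error on uniform data.

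## 2 Preliminaries

In this section, we define the class of sketches and the measures of error.

### 2.1 Sketch format

A *layout* consists of at most $K$ arrays with at most $m$ buckets in total, and a function $h_k$ from $[N]$ to the buckets of each array $k$. A message consists of labels $c(i)$ and a real table $S$. It is decoded as
$$\hat g_i=S[c(i),h_{c(i)}(i)].\tag{1}$$
A *scheme* is a possibly random layout, independent of $g$, together with an encoder that sees both $g$ and the layout. The layout may depend on the distribution of $g$.

The *neighbors* of a bucket $v$ are the coordinates hashed to it. Their numbers $d_v$ satisfy $\sum_vd_v\le NK$. The *members* $T_v$ are the neighbors whose labels select $v$. Let $V(T)=\sum_{i\in T}(g_i-\bar g_T)^2$, where $\bar g_T$ is the average over $T$. Then
$$\|\hat g-g\|_2^2\ge\sum_vV(T_v),\tag{2}$$
with equality when each bucket stores the average of its members.

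### 2.2 Compression error

The mean squared error is $D=\mathbb E\|\hat g-g\|_2^2/N$. We write $\|g\|_{(p)}=(N^{-1}\sum_i|g_i|^p)^{1/p}$, with the maximum norm for $p=\infty$. Throughout, the load is
$$\rho=N/m=j+\theta\ge2,\qquad j=\lfloor\rho\rfloor .$$
For an integer $r\ge2$, put $\beta_r=2r/(r-1)\in(2,4]$, and define
$$\Psi(K,\rho)=K^{-\beta_j}+\theta(\theta/K)^{\beta_{j+1}}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants whose dependence is stated where they are used.

## 3 Hash-aware sketch quantization

We motivate the construction in Subsection 3.1, allocate the buckets in Subsection 3.2, and give the encoder in Subsection 3.3.

### 3.1 Why use the hash values

The following heuristic explains $\Psi$. A typical bucket has about $\rho K$ neighbors but needs only $\rho$ members. Among that many numbers in a unit interval, the closest $r\approx\rho$ lie within distance about $K^{-r/(r-1)}$. For large $K$ this is much less than the width $1/K$ of a cluster.

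A bucket must have an integer number of members, so a fraction $\theta$ of the buckets take $j+1$. We spend half of the labels on these buckets, which multiplies their number of neighbors by about $1/\theta$. This gives the second term of $\Psi$.

### 3.2 Bucket allocation

Fewer coordinates remain available as encoding proceeds, so the arrays must shrink. Fix $p\in(2,\infty]$ and $K\ge3$, and set
$$\nu=2/p,\qquad q=5/(1-\nu),\qquad A=\lfloor(K-1)/2\rfloor .$$
The layout has two phases, followed by a final array with one bucket.

- Phase 1 has $U=\theta m$ buckets of capacity $r=j+1$.
- Phase 2 has $U=(1-\theta)m-1$ buckets of capacity $r=j$.

Both values of $U$ are nonnegative integers. Within a phase, define
$$x_a=U(a/A)^q,\qquad u_a=\lceil x_a\rceil,\qquad M_a=u_a-u_{a-1}.$$
The arrays have sizes $M_A,\ldots,M_1$, in this order, and empty arrays are omitted. The hash functions are independent and uniformly random.

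### 3.3 The implementation of HASQ

**Algorithm 1** Hash-aware sketch quantization

1. Set $R\leftarrow[N]$ and $S\leftarrow0$.
2. For each array $k$ of Phase 1 and then Phase 2, with capacity $r$:
   - Let the *candidates* be the $\lceil|R|/2\rceil$ coordinates of $R$ with smallest magnitudes.
   - In each bucket that receives at least $r$ candidates under $h_k$, select $r$ of them whose values have the smallest range. Label them $k$, store their average, and remove them from $R$.
3. Assign the rest of $R$ to the final bucket and store its average.

After one sort, each array needs only a linear scan. Encoding takes $O(N\log N+NK)$ operations and hash evaluations. Decoding is given by (1).

## 4 Theoretical analysis

We first bound the error of HASQ and show that no scheme has a better order. We then treat the compressor constant $\delta$. All proofs are in Appendix A.

### 4.1 Compression error bound of HASQ

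**Lemma 1.** Take any $n$ numbers in an interval of length $\ell$, and keep each independently with probability $1/M$, where $M$ is a positive integer. Let $r\ge2$ and $y=n/(rM)$. Let $F$ be the event that fewer than $r$ are kept. Let $W$ be the smallest range of $r$ kept numbers, with $W=0$ on $F$. For an absolute constant $C$,
$$\Pr(F)\le2^{1-y/2},\qquad \mathbb EW^2\le C\ell^2\big(y^{-\beta_r}+(r/n)^2\big).$$

**Theorem 1.** Let $p\in(2,\infty]$, $K\ge3$ and $\rho\ge2$. For every $g\in\mathbb R^N$, HASQ satisfies
$$D\le C_p\big(\Psi(K,\rho)+m^{-(1-2/p)}\big)\|g\|_{(p)}^2,$$
where $C_p$ depends only on $p$.

### 4.2 Lower bound for all schemes

**Assumption 1.** The coordinates of $g$ are independent, and each has a density bounded by 1.

Any other bound on the densities reduces to this one by scaling.

**Lemma 2.** Under Assumption 1, let $T_1,\ldots,T_s$ be fixed disjoint nonempty sets of total size $n$. For every $\varepsilon>0$,
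$$\Pr\Big(\sum_lV(T_l)\le n\varepsilon^2\Big)\le e^{\pi n}(2\varepsilon)^{n-s}.$$

The next lemma produces the staircase. It charges for each member of a bucket beyond the $j$th. The allowance subtracted from this charge is linear in the number of neighbors, so uneven layouts cannot enlarge its total.

**Lemma 3.** There is an absolute constant $\kappa>0$ with the following property. Let $y\ge e^{j^2}$ and $X=\sum_v(|T_v|-j)_+$. Under Assumption 1, every scheme satisfies
$$\mathbb E\|\hat g-g\|_2^2\ge\kappa^2j\,y^{-\beta_{j+1}}\Big(\mathbb EX-\frac{NK}{3jy}\Big).$$

**Theorem 2.** Under Assumption 1, for all $K\ge1$ and $\rho\ge2$, every scheme has $D\ge c\,\Psi(K,\rho)$, where $c>0$ is absolute.

**Corollary 1.** Let the coordinates be i.i.d. with a bounded density and a finite $p$th moment, where $2<p<\infty$. If $K\ge3$, $\rho\ge2$ and $m\ge K^{4p/(p-2)}$, then
$$\inf_{\text{schemes}}D\asymp\Psi(K,\rho).$$
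The constants depend only on $p$ and the distribution.

This follows from the two theorems, since $m^{-(1-2/p)}\le K^{-4}\le\Psi$ and $\mathbb E\|g\|_{(p)}^2\le(\mathbb E|g_1|^p)^{2/p}$. It covers Gaussian and Laplace gradients.

### 4.3 The optimal compressor constant

The best constant in the expected error bound of [3, Theorem 1(4)] is given by
$$1-\delta^*=\inf_{\text{schemes}}\ \sup_{g\ne0}\frac{\mathbb E\|\hat g-g\|_2^2}{\|g\|_2^2}.$$
This is the endpoint $p=2$ that Theorem 1 excludes.

**Theorem 3.** Fix $\rho\ge2$ and let $r=\lceil\rho\rceil$. For all sufficiently large $K$, and all $m\ge K^5$ for which $N=\rho m$ is an integer,
$$1-\delta^*\asymp\begin{cases}K^{-2r/(r-1)},&\rho\notin\mathbb Z,\\[2pt] (\ln K/K)^{2r/(r-1)},&\rho\in\mathbb Z.\end{cases}$$
The constants and the threshold on $K$ depend only on $\rho$.

At a noninteger load, spare capacity can hold the largest coordinates exactly. At an integer load there is no spare capacity, and order $\ln K$ scales of magnitude compete for the labels.

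## 5 Comparison with CASQ

This section asks when the gain over CASQ is large, what can be gained at the parameters of [3], and how much precision the buckets need. The comparison is analytic, and we report no experiments.

### 5.1 The cost of ignoring the hash values

**Proposition 1.** Let Assumption 1 hold, $\rho\ge2$ and $N\ge8K^2$. Suppose that the labels and array sizes are chosen as arbitrary functions of $g$, and that each $h_k$ is then drawn uniformly at random. Then $D\ge cK^{-2}$ for an absolute $c>0$.

This covers K-means with any adaptive bucket allocation. Conversely, for a distribution with a finite moment of order above two, the optimal $K$-level scalar quantizer has error $O(K^{-2})$ [4], and bucket averaging cannot increase it.

In the setting of Corollary 1, the ratio of the best hash-aware error to the best hash-oblivious error is therefore of order $K^2\Psi$. This lies between $K^{-2/(j-1)}$ and $2K^{-2/j}$. With $b=\log_2K$ label bits, the ratio tends to zero if and only if $b/\rho\to\infty$.

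**Table 1** Error orders at fixed load, under the assumptions of Corollary 1 and Theorem 3

| Load | Best hash-oblivious $D$ | Optimal $D$ | $1-\delta^*$ |
|---|---|---|---|
| $\rho=2$ | $K^{-2}$ | $K^{-4}$ | $(\ln K/K)^4$ |
| $2<\rho<3$ | $K^{-2}$ | $K^{-3}$ | $K^{-3}$ |
| $\rho=3$ | $K^{-2}$ | $K^{-3}$ | $(\ln K/K)^3$ |
| $3<\rho<4$ | $K^{-2}$ | $K^{-8/3}$ | $K^{-8/3}$ |

### 5.2 Small sketches

**Proposition 2.** For i.i.d. uniform coordinates on $[0,1]$, every scheme satisfies
$$12K^2D\ge1-\frac6\rho-3\sqrt{\frac{\ln\lceil K\rho\rceil}{2\rho}}.$$

CASQ with optimal centers has $12K^2D\le1$ on this distribution. It is thus asymptotically optimal when $b/\rho\to0$. For $\rho=200$ and $K\le8$, the right side exceeds $0.56$.

### 5.3 Precision of the buckets

HASQ does not rely on unlimited precision. If $\|g\|_\infty\le1$, rounding the table to multiples of $K^{-j/(j-1)}$ adds $O(\Psi)$ to the error and uses $bj/(j-1)+O(1)$ bits per bucket. At an integer load and $m\ge K^4$, the error bound then has the same order as that of a uniform quantizer with the same total number of bits. Our results concern the format (1), and we claim no advantage over unrestricted codes.

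## 6 Related work

**Clustered sketches.** The closest works are CASQ [3] and the locality-sensitive sketch of Fu et al. [5], which also clusters values and averages within buckets. Both choose labels without using the hash values. We know of no earlier lower bound over all hash functions and encoders for this format, and no earlier construction for it with error $o(K^{-2})$ at a fixed load of at least two.

**Limits of quantization.** The $K^{-2}$ law for scalar quantizers is classical [4]. The use of $\delta$-approximate compressors in [3] follows Karimireddy et al. [6]. Bounds in terms of total bits appear in [7, 8]. The first term of our lower bound is a standard volume argument, which does not detect the staircase. Zadeh and Constantinides [9] use a vector with many scales to limit codes with one fixed scalar alphabet. Theorem 3 also uses many scales, but its logarithm is in $K$ and arises from the numbers of neighbors of the buckets.

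**Hashing with choices.** Passing unplaced keys through shrinking tables comes from multilevel hashing [10] and filter hashing [11]. The exponent in Lemma 1 is that of the smallest higher-order gap in a uniform sample [12]. We need a version for arbitrary point sets that is uniform in $r$. Takikawa et al. [13] learn index bits that choose among slots of a hash table in neural graphics, so the idea of storing bits to steer collisions is not new. Our contribution is its optimal error and the matching lower bounds.

## 7 Conclusion

For loads of at least two and sufficiently large sketches, the optimal error exponent of the CASQ message is a staircase function of the load. A greedy encoder attains it, and no hash functions fixed in advance can improve it. The leading constants remain open, as does the effect of limited independence on the construction. Our lower bounds concern a single compression step, not the number of training iterations.

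## Appendix A Proof of lemmas and theorems

### Appendix A.1 Proof of Lemma 1

Scale to $\ell=1$. Both claims are trivial if $y<1$, so let $y\ge1$. Sort the numbers and cut them into $\lfloor n/B\rfloor$ consecutive blocks of size $B$. At most $1/w$ blocks have range above $w$, and different blocks are sampled independently.

First take $B=rM$. At least $y/2-1$ blocks have range at most $2/y$. Each keeps at least $r$ numbers with probability at least $1/2$, since an integer binomial mean is also a median [14]. Hence both $\Pr(F)$ and $\Pr(W>2/y)$ are at most $2^{1-y/2}$.

Next let $4r/n\le w\le\min(1,2/y)$, and take $B=\lfloor nw/4\rfloor$. Then $B\ge\max(r,nw/8)$ and $B/M\le r/2$. In particular $M\ge2$, and $(1-1/M)^B\ge4^{-B/M}\ge2^{-r}$. A block keeps at least $r$ numbers with probability at least
$$\binom BrM^{-r}(1-1/M)^B\ge\Big(\frac B{2rM}\Big)^r\ge\Big(\frac{wy}{16}\Big)^r.$$
There are at least $\lfloor4/w\rfloor-1/w\ge1/w$ blocks of range at most $w$. Therefore
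$$\Pr(W>w)\le\exp\big(-(w/w_0)^{r-1}\big),\qquad w_0=(16/y)^{r/(r-1)}.$$
Integrating $2w\Pr(W>w)$ over $[0,1]$ gives
$$\mathbb EW^2\le(4r/n)^2+3w_0^2+2^{1-y/2}.$$
Since $\beta_r\le4$ and $y\ge1$, the last two terms are $O(y^{-\beta_r})$ with an absolute constant. ∎

### Appendix A.2 Proof of Theorem 1

Normalize $\|g\|_{(p)}=1$. Constants in this proof depend only on $p$. Consider a phase with $U\ge1$, and write $\beta=\beta_r$. Put $\phi=\theta$ in Phase 1 and $\phi=1$ in Phase 2, so that $U\le\phi m$. The array sizes satisfy
$$M_a\le qx_a/a+1,\qquad\sum_aM_au_a^{-2}\le\sum_{u\ge1}u^{-2}\le2.\tag{A1}$$

**One array.** Condition on everything before array $a$. No bucket exceeds its capacity. Thus in Phase 1, using $u_a\le\theta m$,
$$|R|\ge j(1-\theta)m+(j+1)u_a\ge ju_a/\theta.$$
In Phase 2, $|R|\ge ju_a$. Since $j\ge2r/3$, the number $n$ of candidates is at least $ru_a/(3\phi)$ in both phases.

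At least $|R|/2$ coordinates are as large in magnitude as every candidate. Hence the candidates have magnitude at most $(2N/|R|)^{1/p}$. The hash function of this array is independent of the candidates, so Lemma 1 applies to each bucket with
$$\ell^2\lesssim\Big(\frac{\phi m}{u_a}\Big)^\nu,\qquad\frac1y\le3\phi\Big(\frac qa+\frac1{u_a}\Big),\qquad\frac rn\le\frac3{u_a}.\tag{A2}$$
A bucket contributes at most $rW^2$ to the squared error. The expected contribution of the array is therefore
$$\lesssim rM_a(\phi m/u_a)^\nu\big((\phi/a)^\beta+u_a^{-2}\big).$$

**One phase.** By (A1), $q(1-\nu)=5$ and $2<\beta\le4$,
$$\sum_aM_au_a^{-\nu}a^{-\beta}\le qU^{1-\nu}A^{-5}\sum_{a\le A}a^{4-\beta}+\sum_aa^{-\beta}\lesssim U^{1-\nu}K^{-\beta}+1.$$
So the phase contributes $\lesssim r\big(\phi m(\phi/K)^\beta+m^\nu\big)$. Dividing by $N\ge2rm/3$ and adding the two phases gives $O(\Psi+m^{\nu-1})$.

**The final bucket.** Let $Z$ be its number of members. The two phases have total capacity $N-j$, so $Z$ equals $j$ plus the capacity of the buckets that selected nothing. By Lemma 1 and (A2), a bucket of array $a$ selects nothing with probability
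$$\lesssim y^{-q-1}\lesssim a^{-q-1}+u_a^{-2}.$$
By (A1), $\sum_aM_a(a^{-q-1}+u_a^{-2})\lesssim UA^{-q}+1$. Thus $\mathbb EZ/N\lesssim K^{-q}+1/m$.

The error in the final bucket is at most the sum of the squares of its members. By Hölder's inequality, this is at most $N(Z/N)^{1-\nu}$. By Jensen's inequality, its contribution to $D$ is $\lesssim K^{-5}+m^{\nu-1}$. Finally, $K^{-5}\le\Psi$. ∎

### Appendix A.3 Proof of Lemma 2

For a set $T$ of size $k$, condition on one coordinate and let $z\in\mathbb R^{k-1}$ be the differences of the others from it. The conditional density of $z$ is at most 1. We have $V(T)=z^{\mathsf T}(I-\mathbf 1\mathbf 1^{\mathsf T}/k)z$, and this matrix has determinant $1/k$. A Gaussian integral gives
$$\mathbb Ee^{-\pi V(T)/\varepsilon^2}\le\sqrt k\,\varepsilon^{k-1}\le(2\varepsilon)^{k-1}.$$
Multiply over the sets and apply Markov's inequality. ∎

### Appendix A.4 Proof of Lemma 3

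Condition on the layout, and put $\tau=\kappa^2jy^{-2-2/j}$. Fix a bucket $v$ and let $s=d_v/(jy)$. For $t\ge1$, let $E_t$ be the event that some set $T$ of $j+t$ neighbors has $V(T)\le\tau t$. Let $t_v$ be the largest $t$ for which $E_t$ occurs, or 0 if there is none. Whatever the encoder does,
$$V(T_v)\ge\tau\big((|T_v|-j)_+-t_v\big).$$
By (2) and $\sum_vd_v\le NK$, it suffices to prove $\mathbb Et_v\le s/3$.

Let $t>s/6$, and write $n=j+t$, $z=jt/n$ and $\gamma=e^{1+\pi}$. Use $\binom{d_v}n\le(ed_v/n)^n$ and Lemma 2 with $\varepsilon^2=\tau t/n$. This gives
$$\Pr(E_t)\le\Big(\frac{\gamma sjy}n\Big)^n\big(2\kappa\sqrt z\,y^{-1-1/j}\big)^{n-1}
=\frac{\gamma sj}n\,y^{-(t-1)/j}\Big(2\kappa\gamma\sqrt z\,\frac{sj}n\Big)^{n-1}.$$
Here $sj/n\le\min(s,6z)$. Since $y\ge e^{j^2}$ and $j\le n-1$,
$$y^{-(t-1)/j}\le e^{j-nz}\le e^{(1-z)(n-1)}.$$
Also $z^{3/2}e^{1-z}\le2$ for all $z\ge0$. If $24\kappa\gamma\le1$, it follows that
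$$\Pr(E_t)\le\gamma s\big(12\kappa\gamma z^{3/2}e^{1-z}\big)^{n-1}\le\gamma s(24\kappa\gamma)^t.$$
Choose $\kappa$ so small that $\gamma\sum_{t\ge1}t(24\kappa\gamma)^t\le1/6$. Then
$$\mathbb Et_v\le s/6+\sum_{t>s/6}t\Pr(E_t)\le s/3.\qquad∎$$

### Appendix A.5 Proof of Theorem 2

Condition on the layout. Each of the at most $K^N$ labelings partitions the coordinates into at most $m$ groups. Set $2\varepsilon=(2e^\pi K)^{-\rho/(\rho-1)}<1$. By Lemma 2, the probability that some labeling has $\sum_vV(T_v)\le N\varepsilon^2$ is at most
$$K^Ne^{\pi N}(2\varepsilon)^{N-m}=2^{-N}.$$
Hence, with absolute constants,
$$D\ge\varepsilon^2/2\gtrsim K^{-2\rho/(\rho-1)}\ge K^{-\beta_j}.$$

It remains to obtain the second term of $\Psi$ when $\theta>0$. If $K<e^{j^2}$, that term is at most
$$K^{-\beta_{j+1}}=K^{-\beta_j}K^{2/(j(j-1))}\le e^4K^{-\beta_j},$$
and we are done. Otherwise apply Lemma 3 with $y=K/\theta$. We have $X\ge N-jm=\theta m$ and $NK/(3jy)=\theta m\rho/(3j)\le\theta m/2$. Therefore
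$$D\ge\frac{\kappa^2j\theta}{2\rho}(\theta/K)^{\beta_{j+1}}\ge\frac{\kappa^2}3\,\theta(\theta/K)^{\beta_{j+1}}.\qquad∎$$

### Appendix A.6 Proof of Theorem 3

Constants in this proof depend only on $\rho$, and $K$ is large.

**Storing the largest coordinates.** Given $n_0$, take $A_0=\lfloor K/4\rfloor$ arrays of size $\lceil2n_0/A_0\rceil$ with independent random hash functions. Add a one-bucket array holding zero. This uses at most $K/2$ labels and $2n_0+K$ buckets.

Process the $n_0$ coordinates of largest magnitude one at a time. Each is stored exactly in one of its $A_0$ buckets if any is free, and is decoded as zero otherwise. The occupied fractions of the arrays have average at most $1/2$, so their product is at most $2^{-A_0}$. The expected squared error on these coordinates is therefore at most $2^{-A_0}\|g\|_2^2$.

We split the other coordinates into classes of prescribed sizes, and apply Theorem 1 with $p=\infty$ to each class on its own arrays. The resulting layout is independent of $g$. Indeed, the array sizes depend only on the class sizes, and a uniformly random function on $[N]$ is uniformly random on each class.

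**Noninteger load.** Take $n_0=\lfloor m(1-\rho/r)/3\rfloor\gtrsim N$. The other coordinates form one class with $\lfloor K/2\rfloor$ labels and $m-2n_0-K\ge N/r$ buckets. Its load lies in $[2,r]$, and its entries have magnitude at most $\|g\|_2/\sqrt{n_0}$. Theorem 1 gives $1-\delta^*\lesssim K^{-\beta_r}$. Theorem 2 for uniform coordinates on $[0,1]$ gives the reverse bound.

**Integer load, upper bound.** Let $L=\lceil\log_2K\rceil$, $w=\lfloor m/2^L\rfloor\asymp m/K$ and $n_0=rw$. Rank the coordinates by decreasing magnitude, and call the first $n_0$ class 0.

For $1\le s<L$, class $s$ has the ranks in $(2^{s-1}n_0,2^sn_0]$ and gets $2^{s-1}w$ buckets, so its load is $r$. Class $L$ has the remaining $N_L\ge N/2$ coordinates and the remaining $N_L/r-(2r-1)w-K$ buckets. Its load is $r+\theta'$ with $0\le\theta'\lesssim1/K$.

Give $K'=\lfloor K/(2L)\rfloor$ labels to each class $s\ge1$. Both $1/w$ and $\theta'(\theta'/K')^{\beta_{r+1}}$ are $O(K^{-4})$. By Theorem 1, the expected squared error of a class is thus at most $O((L/K)^{\beta_r})$ times its size times its largest squared entry.

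Each class is at most eight times as large as the preceding one. So its size times its largest squared entry is at most eight times the squared norm of the preceding class. Summing gives $1-\delta^*\lesssim(L/K)^{\beta_r}$.

**Integer load, lower bound.** Fix a scheme. Now let $L=\lfloor(\log_2K)/(4r^2)\rfloor$ and $\varepsilon=(\eta L/K)^{r/(r-1)}$, where $\eta>0$ is a small constant. For each $t\in\{2^{-1},\ldots,2^{-L}\}$, draw the coordinates independently as follows. With probability $t$, a coordinate is *large* and uniform on $[2,2+t^{-1/2}]$. Otherwise it is uniform on $[0,1]$.

Assumption 1 holds, and $\mathbb E\|g\|_2^2\le10N$. It therefore suffices to find a $t$ for which $\mathbb E\|\hat g-g\|_2^2\gtrsim N\varepsilon^2$.

Call a bucket *cheap* if it has a set $T$ of $r$ large neighbors with $V(T)\le\varepsilon^2/t$. Condition on the layout, and apply Lemma 2 to the large coordinates scaled by $\sqrt t$. Bucket $v$ is cheap with probability $\lesssim\min(1,x^r)$, where $x=d_vt\eta L/K$. As $t$ varies, $x$ runs through a geometric sequence. Hence
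$$\sum_t\frac{\Pr_t(v\text{ is cheap})}t\lesssim\frac{d_v\eta L}K\sum_t\min(x^{-1},x^{r-1})\lesssim\frac{d_v\eta L}K.$$
Let $Y$ be the number of cheap buckets. Summing over $v$ and averaging over the layout gives $\sum_t\mathbb E_tY/t\lesssim\eta LN$. For small enough $\eta$, some $t$ therefore has $\mathbb EY\le tN/(4r)$. Fix this $t$.

Add empty buckets if needed so that there are exactly $m$. Then $\sum_v(|T_v|-r)=0$, so the total shortfall below $r$ equals the total excess $X$. Overfull buckets hold at most $(r+1)X$ coordinates, and underfull buckets hold at most $(r-1)X$.

Consider a bucket that is not cheap and has exactly $r$ members, at least one of them large. If all are large, then $V(T_v)>\varepsilon^2/t$. Otherwise two members differ by at least 1, so $V(T_v)\ge1/2\ge\varepsilon^2/t$. Consequently,
$$\mathbb E\|\hat g-g\|_2^2\ge\frac{\varepsilon^2}{rt}\big(tN-2r\,\mathbb EX-r\,\mathbb EY\big).$$
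If $\mathbb EX\le tN/(8r)$, this is at least $N\varepsilon^2/(2r)$.

Otherwise apply Lemma 3 with $j=r$ and $y=6K/t$. We have $\beta_{r+1}\le3$, $t^4\ge K^{-1/r^2}$ and $\beta_r-\beta_{r+1}>2/r^2$. Thus
$$\mathbb E\|\hat g-g\|_2^2\gtrsim Nt^4K^{-\beta_{r+1}}\ge NK^{-\beta_r+1/r^2}\gtrsim N\varepsilon^2.\qquad∎$$

### Appendix A.7 Proof of Proposition 1

Fix $g$ and a cluster $T$ of size $n\ge2$ that is hashed into $M$ buckets. Let $B\le M$ be the number of occupied buckets. The error of bucket averaging is $\sum_{i<l}w_{il}(g_i-g_l)^2$. Here $w_{il}$ is the reciprocal of the number of members of their bucket if $i$ and $l$ collide, and is zero otherwise.

These weights sum to $(n-B)/2$ and have equal expectations by symmetry. Since $V(T)=n^{-1}\sum_{i<l}(g_i-g_l)^2$, the expected error is
$$V(T)\frac{n-\mathbb EB}{n-1}\ge V(T)(1-M/n).$$
Clusters with $n\ge3M/2$ thus keep at least a third of $V(T)$. Together they contain at least $N-3m/2\ge N/4$ coordinates.

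Let $n_1=\lceil N/4\rceil\ge2K^2$. There are at most $2^NK^{n_1}$ labeled subsets of size $n_1$. Apply Lemma 2 with $2\varepsilon=c_0/K$, where $c_0<1$. The probability that one of these subsets has total $V$ at most $n_1\varepsilon^2$ is at most
$$2^Ne^{\pi n_1}K^Kc_0^{\,n_1-K}\le(32e^\pi\sqrt{c_0})^{n_1}\le1/2$$
for a small absolute $c_0$. Since $V$ is monotone under inclusion, $D\ge n_1\varepsilon^2/(6N)\gtrsim K^{-2}$. ∎

### Appendix A.8 Proof of Proposition 2

Condition on the layout. We may assume that all table entries lie in $[0,1]$. For a table $S$, let $\Delta_i$ be the distance from $g_i$ to the nearest of its at most $K$ available entries, and put $f_i(S)=\min(\Delta_i,1/(2K))^2$. Then $D\ge\mathbb E\min_SN^{-1}\sum_if_i(S)$.

For fixed $S$, the $f_i(S)$ are independent and lie in $[0,1/(4K^2)]$. Since $\Pr(\Delta_i\le x)\le2Kx$,
$$\mathbb Ef_i(S)\ge\int_0^{1/(2K)}2x(1-2Kx)\,dx=\frac1{12K^2}.$$
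Round every entry to the midpoint of one of $\lceil K\rho\rceil$ equal subintervals of $[0,1]$. This changes each $f_i$ by at most $1/(2K^2\rho)$, and leaves at most $\lceil K\rho\rceil^m$ tables. By Hoeffding's lemma, the expected maximum over these tables of $N^{-1}\sum_i(\mathbb Ef_i-f_i)$ is at most
$$\frac1{4K^2}\sqrt{\frac{m\ln\lceil K\rho\rceil}{2N}}.$$
Subtracting these two losses from $1/(12K^2)$ proves the claim. ∎
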